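# Volume limits for average-case robust stabilization by linear time-invariant controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the randomized approach to robust synthesis, a controller is judged by the probability that it stabilizes a plant drawn at random. This paper asks how large that probability can be when linear time-invariant controllers of every order are allowed. Consider strictly proper scalar discrete-time plants with a fixed numerator, in which the first $k$ coefficients of the monic denominator are uncertain and the others are affine functions of these. It is shown that the set of plants stabilized by one controller, which need not be convex or connected, has volume at most an explicit constant $V_k\le 4^k/\sqrt{k!}$. For each $k$, no smaller constant is valid for all such families. The bound extends to polynomial parameter dependence, and to continuous-time plants with a fixed numerator that has a positive real zero. When the only uncertainty is a scalar gain whose logarithm has a unimodal density, the optimal probability is found exactly in terms of the optimal gain margin. Finally, exchanging plant and controller gives a condition under which random search is unlikely to meet any stabilizing controller.

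*Keywords:* Robust control; Randomized algorithms; Fundamental limitations; Stability region; Gain margin

## 1. Introduction

Vidyasagar (2001) proposed that a robust controller be designed for its *average* performance over a family of plants, on the grounds that worst-case designs are too conservative. For stabilization, the objective function is the measure of the set of plants that the controller fails to stabilize. That paper estimated the number of random samples needed to minimize this function approximately. The estimates were later improved, for instance by Koltchinskii, Abdallah, Ariola, Dorato, and Panchenko (2000) and by Alamo, Tempo, and Camacho (2009).

Such results describe how closely the minimum is approached, but not its value. A designer who is willing to give up some plants might hope to gain a great deal, especially with a controller of high order. We therefore ask: *how large a volume of plants can one controller stabilize?* Two lines of earlier work come close to this question.

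1. *Volumes of stability regions.* Fam (1989) computed the volume of the set of stable monic polynomials of a given degree. Nemirovskii and Polyak (1994) and Panchenko and Polyak (1995) estimated the measure of the stable members of given polynomial families. These results involve no optimization over dynamic controllers.
2. *Limits of worst-case design.* Tannenbaum (1980) and Khargonekar and Tannenbaum (1985) found the optimal gain margin over all controllers. Convex families with several parameters can be treated through positive realness, as in Anderson, Dasgupta, Khargonekar, Kraus, and Mansour (1990) and Rantzer and Megretski (1994). These results apply when a whole interval or convex set is stabilized, which an average-case design is not required to do.

Here we obtain bounds that hold for controllers of every order and for stabilized sets of every shape. The main result, Theorem 2, concerns scalar discrete-time plants with a fixed numerator and an uncertain denominator, and gives the best possible constant for every number of parameters. We know of no earlier bound of this kind for two or more parameters. The proof expresses the plant coefficients through the phase of the closed-loop characteristic polynomial, and then counts the plants that have prescribed phases at $k$ frequencies. The counting step is adapted from work on coamoebas of algebraic varieties (Nisse & Passare, 2012; Mikhalkin, 2014).

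Section 2 formulates the problem, Section 3 proves the basic inequality, and Section 4 applies it to uncertain denominators. Section 5 solves the average-case problem for an uncertain gain with a unimodal logarithmic density. Section 6 returns to the algorithms of Vidyasagar (2001). All controllers in this paper are linear, time-invariant and finite-dimensional.

## 2. Formulation of the problem

Except in Sections 4.3 and 5, time is discrete and $w=z^{-1}$ denotes the unit delay. A strictly proper plant and a proper controller are written as

$$G=\frac{n_G(w)}{d_G(w)},\qquad K=\frac{n_K(w)}{d_K(w)},\qquad n_G(0)=0,\quad d_G(0)=d_K(0)=1,$$

where all four polynomials are real and of unrestricted degree. The pair $(G,K)$ is *stable* if

$$\theta:=d_Gd_K+n_Gn_K \tag{2.1}$$

has no zeros in $|w|\le1$. Note that $\theta(0)=1$.

Given a family $\{G(x),\ x\in\mathbb R^k\}$ and a probability measure $P_X$, define

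$$E(K):=\{x:(G(x),K)\text{ is stable}\},\qquad f(K):=1-P_X(E(K)),\qquad f^*:=\inf_K f(K). \tag{2.2}$$

The infimum is over all controllers. The $H_2$ and $H_\infty$ costs in Vidyasagar (2001) are nonnegative and equal one on unstable pairs. Hence a lower bound on $f^*$ is also a lower bound on their averages.

The following example shows that $E(K)$ cannot be estimated by enclosing it in a set of fixed diameter.

**Example 1.** Let $G(x)=w/(1+xw)$, and take any two values $x_0$ and $x_0+\Delta$ with $\Delta\ne0$. Choose an integer $N>|\Delta|$ and put

$$U=(1+\Delta w/N)^N,\qquad d_K=\frac{U-1}{\Delta w},\qquad n_K=\frac{1-(1+x_0w)d_K}{w}.$$

Then $\theta=1$ at $x_0$ and $\theta=U$ at $x_0+\Delta$. Both plants are stabilized, however far apart they are.

## 3. An integral inequality for the phase

In this section $\theta(x,w)$ is any real polynomial with $\theta(x,0)=1$ whose total degree in $x\in\mathbb R^k$ is at most $\nu$, where $\nu\ge1$. Its degree in $w$ plays no role. Let

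$$E:=\{x:\theta(x,w)\neq0\text{ for }|w|\le1\}.$$

This set is open. For $x\in E$, the branch of $\log\theta(x,w)$ that vanishes at $w=0$ is analytic near the closed unit disk, has real Taylor coefficients, and depends smoothly on $x$. Define the phase

$$\phi(x,t):=\operatorname{Im}\log\theta(x,e^{jt}),\qquad 0\le t\le\pi .$$

**Lemma 1.** *For every $t_1,\dots,t_k\in[0,\pi]$,*

$$\int_E\left|\det\left[\frac{\partial\phi}{\partial x_i}(x,t_m)\right]_{i,m}\right|dx\le(\pi\nu)^k. \tag{3.1}$$

**Proof.** Let $E_0$ be the open subset of $E$ on which the determinant is nonzero. The map

$$x\mapsto(\phi(x,t_1),\dots,\phi(x,t_k))\bmod\pi$$

is a local diffeomorphism from $E_0$ into the torus $(\mathbb R/\pi\mathbb Z)^k$. By the change of variables formula, the left side of (3.1) equals the integral over this torus of the number of preimages.

Every preimage of a point $(\alpha_1,\dots,\alpha_k)$ solves the equations

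$$p_m(x):=\operatorname{Im}\left[e^{-j\alpha_m}\theta(x,e^{jt_m})\right]=0,\qquad m=1,\dots,k.$$

Each $p_m$ is a real polynomial of degree at most $\nu$. On $E$ we have

$$p_m(x)=|\theta(x,e^{jt_m})|\sin(\phi(x,t_m)-\alpha_m).$$

Hence at a preimage $\nabla p_m=\pm|\theta(x,e^{jt_m})|\,\nabla\phi(x,t_m)$, and these $k$ gradients are linearly independent. By Bézout's theorem the system has at most $\nu^k$ nonsingular solutions. Since the torus has volume $\pi^k$, (3.1) follows. □

**Theorem 1.** *Let $h_1,\dots,h_k$ be real continuous functions on $[0,\pi]$, and define $\Lambda:E\to\mathbb R^k$ by*

$$\Lambda_i(x):=\int_0^\pi h_i(t)\phi(x,t)\,dt.$$

*Then*

$$\int_E|\det\Lambda'(x)|\,dx\le\frac{(\pi\nu)^k}{k!}\int_{[0,\pi]^k}\left|\det[h_i(t_m)]\right|dt. \tag{3.2}$$

**Remarks.** For $\nu=1$, the right side is the classical expression for the volume of the zonoid

$$Z=\left\{\int_0^\pi h(t)u(t)\,dt:\ |u(t)|\le\pi/2\right\}.$$

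If $C\subseteq E$ is convex, the values of $\theta$ on $C$ at one frequency form a convex set that misses the origin. The phase then varies by at most $\pi$, so $\Lambda(C)$ lies in a translate of $Z$. This is the familiar positive realness argument. Example 1 shows that no such inclusion holds for all of $E$. The theorem says that the volume bound holds nevertheless.

**Proof.** Differentiate under the integral sign and apply Andréief's identity, which is the continuous form of the Cauchy–Binet formula. This gives

$$\det\Lambda'(x)=\frac1{k!}\int_{[0,\pi]^k}\det[h_i(t_m)]\,\det\left[\frac{\partial\phi}{\partial x_i}(x,t_m)\right]dt.$$

Take absolute values, integrate over $E$, exchange the integrals by Tonelli's theorem, and apply Lemma 1. □

## 4. Plants with an uncertain denominator

### 4.1. The sharp volume bound

Define

$$V_k:=\frac1{k!}\int_{[-2,2]^k}\prod_{i<m}|\lambda_i-\lambda_m|\,d\lambda,\qquad I_m:=\int_{-1}^1(1-u^2)^m\,du .$$

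For $b\in\mathbb R^k$, let

$$g_b(w):=1+w^{2k}+\sum_{i=1}^{k-1}b_i(w^i+w^{2k-i})+b_kw^k,$$

and let $\mathcal B_k$ be the set of $b$ for which all zeros of $g_b$ lie on the unit circle.

**Lemma 2.** *The set $\mathcal B_k$ is compact and has volume $V_k$. Moreover,*

$$V_k=\frac{2^k}{k!}\prod_{i=1}^k\left(\frac{2i}{2i-1}\right)^{k+1-i}=\prod_{i=1}^k2I_{i-1}\le\frac{4^k}{\sqrt{k!}}. \tag{4.1}$$

**Proof.** The assertions about $\mathcal B_k$ and the first equality are in DiPippo and Howe (1998, Lemma 2.1.1, Proposition 2.2.1 and its proof); the integral is a case of Selberg's. Next, $I_0=2$ and $I_i=2iI_{i-1}/(2i+1)$. By induction,

$$I_{i-1}=\frac1i\prod_{m=1}^i\frac{2m}{2m-1},$$

which gives the second equality. Since $4i(i+1)<(2i+1)^2$, the sequence $iI_{i-1}^2$ decreases from its initial value 4. Thus $I_{i-1}\le2/\sqrt i$. □

The first values are $V_1=4$, $V_2=32/3$ and $V_3=1024/45$.

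**Theorem 2.** *Suppose $n_G$ does not depend on $x\in\mathbb R^k$, and*

$$d_G(x,w)=1+a_1(x)w+a_2(x)w^2+\cdots$$

*is a polynomial of degree at most $\nu$ in $x$. Then every controller $K$ satisfies*

$$\int_{E(K)}\left|\det\frac{\partial(a_1,\dots,a_k)}{\partial(x_1,\dots,x_k)}\right|dx\le\nu^kV_k. \tag{4.2}$$

*In particular, if $a_i(x)=x_i$ for $i\le k$ and the remaining coefficients are affine in $x$, then*

$$\operatorname{vol}E(K)\le V_k. \tag{4.3}$$

*For every $k$ and $\nu$, the right sides of (4.2) and (4.3) are the suprema of the left sides over all such families and all controllers.*

**Remarks.** The VC-dimension bound of Vidyasagar (2001, Theorem 4) depends on the controller parametrization and on the orders of plant and controller, but not on $k$ or $\nu$. The bound (4.2) depends only on $k$ and $\nu$. The case $k=\nu=1$ can also be deduced from Pólya's theorem that the length of a compact real set is at most four times its logarithmic capacity (see Ransford, 1995).

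The hypothesis on $n_G$ cannot simply be dropped, since $K=-1$ stabilizes $xw/(1+xw)$ for every $x$. Corollary 1 below allows a separately uncertain numerator.

**Proof.** Write $\log\theta(x,w)=\sum_{i\ge1}c_i(x)w^i$ for $x\in E(K)$. By (2.1), the coefficient of $w^i$ in $\theta$ equals $a_i$ plus a fixed affine function of $a_1,\dots,a_{i-1}$. Therefore $c_i$ equals $a_i$ plus a fixed polynomial in $a_1,\dots,a_{i-1}$. By the chain rule,

$$\det\frac{\partial(c_1,\dots,c_k)}{\partial x}=\det\frac{\partial(a_1,\dots,a_k)}{\partial x},$$

whatever the controller.

Since $\phi(x,t)=\sum_ic_i(x)\sin(it)$, the choice $h_i(t)=(2/\pi)\sin(it)$ gives $\Lambda_i=c_i$. By Theorem 1, the left side of (4.2) is at most

$$\frac{\nu^k}{k!}\int_{[0,\pi]^k}\left|\det[2\sin(it_m)]\right|dt. \tag{4.4}$$

Now $\sin(it)/\sin t$ is a monic polynomial of degree $i-1$ in $\lambda=2\cos t$. The determinant in (4.4) is thus $\prod_m2\sin t_m$ times the Vandermonde determinant of $\lambda_1,\dots,\lambda_k$. Since $|d\lambda|=2\sin t\,dt$, (4.4) equals $\nu^kV_k$. This proves (4.2) and (4.3).

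To prove sharpness, fix $0<\rho<1$ and take

$$n_G=w,\qquad d_G=1+\sum_{i=1}^{k-1}x_i\left(w^i+\rho^{2(k-i)}w^{2k-i}\right)+x_kw^k,\qquad K=\rho^{2k}w^{2k-1}. \tag{4.5}$$

Then $\theta(x,w)=g_b(\rho w)$ with $b_i=x_i/\rho^i$. If $b\in\mathcal B_k$, all zeros of $\theta$ have modulus $1/\rho$. The corresponding vectors $x$ form a compact subset $E_\rho$ of $E(K)$ with volume $\rho^{k(k+1)/2}V_k$. Letting $\rho\to1$ shows that (4.3) is sharp.

For general $\nu$, choose $R$ with $E_\rho\subset(-R,R)^k$, and replace each $x_i$ in (4.5) by $RT_\nu(x_i)$, where $T_\nu$ is the Chebyshev polynomial. Every point of $E_\rho$ has $\nu^k$ preimages under this substitution. Hence the left side of (4.2) is at least $\nu^k\operatorname{vol}E_\rho$, and we again let $\rho\to1$. □

There is also a version with a prescribed decay rate. Apply the theorem with $w$ replaced by $w/\rho'$, and let $\rho'$ decrease to $\rho$. In the setting of (4.3), the plants whose closed-loop poles all lie in $|z|\le\rho$ then have volume at most $\rho^{k(k+1)/2}V_k$. The family and controller in (4.5) attain this value exactly.

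**Corollary 1.** *Suppose all coefficients of $n_G$ and $d_G$ other than the constant terms are random. Suppose also that the conditional density of $(a_1,\dots,a_k)$, given the remaining coefficients, exists and is at most $p$. Then no controller stabilizes the plant with probability greater than $pV_k$.*

**Proof.** Condition on the remaining coefficients and apply (4.3). □

### 4.2. Interval plants

We now specialize to

$$G(x)=\frac{n_G(w)}{1+x_1w+\cdots+x_kw^k}, \tag{4.6}$$

with $n_G$ fixed. By Fam (1989), the set of $x$ for which the denominator has no zeros in $|w|\le1$ has volume

$$F_k=\prod_{i=1}^kI_{\lfloor(i-1)/2\rfloor}.$$

**Theorem 3.** (i) *For the family (4.6),*

$$F_k\le\sup_K\operatorname{vol}E(K)\le V_k,\qquad\text{and}\qquad\lim_{k\to\infty}(V_k/F_k)^{1/k}=\sqrt2 .$$

(ii) *Suppose also that $n_G=wb(w)$, where $b$ has no zeros in $|w|\le1$, and that $P_X$ is uniform on a cube $x^0+[-r,r]^k$. Then*

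$$\left(\frac1{1+2kr^2}\right)^{k/2}\le1-f^*\le\frac{V_k}{(2r)^k}\le\left(\frac{4e}{kr^2}\right)^{k/2}. \tag{4.7}$$

**Remarks.** Measure the size of a set by the $k$th root of its volume. Part (i) says that feedback of arbitrary order enlarges the open-loop stability region by a factor of at most $\sqrt2+o(1)$. Part (ii) says that, for $r\ge k^{-1/2}$, the $k$th root of the best probability of stabilization lies between two absolute multiples of $1/(r\sqrt k)$. For $r=1$, the bound $V_k/(2r)^k$ is below $0.24$ when $k=10$ and below $10^{-4}$ when $k=20$.

**Proof.** The lower bound in (i) is given by $K=0$, and the upper bound is (4.3). Since $I_m\sim\sqrt{\pi/m}$, the factors $2I_{i-1}/I_{\lfloor(i-1)/2\rfloor}$ of $V_k/F_k$ tend to $\sqrt2$. So does their geometric mean.

The upper bounds in (4.7) follow from (4.1), (4.3) and $k!\ge(k/e)^k$. For the lower bound, take

$$K=-\frac{1}{b(w)}\sum_{i=1}^kx_i^0w^{i-1}.$$

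With $u=x-x^0$, we have $\theta=[b(w)/b(0)]\,(1+\sum_iu_iw^i)$. Put $q_u(t)=\sum_iu_i\cos(it)$. If $\max_t|q_u(t)|<1$, then the second factor of $\theta$ has positive real part on the closed disk, and the pair is stable.

Let $t_m=(2m-1)\pi/(4k)$ for $m=1,\dots,2k$. By Ehlich and Zeller (1964), every cosine polynomial $q$ of degree at most $k$ satisfies $\max_t|q(t)|\le\sqrt2\max_m|q(t_m)|$. Define the linear map $A:\mathbb R^k\to\mathbb R^{3k}$ by

$$Au=\left(u_1/r,\dots,u_k/r,\ \sqrt2\,q_u(t_1),\dots,\sqrt2\,q_u(t_{2k})\right).$$

Whenever $\|Au\|_\infty<1$, the plant belongs to the cube and is stabilized. Discrete orthogonality of the cosines gives $A^{\mathsf T}A=(r^{-2}+2k)I$.

By Vaaler (1979), every $k$-dimensional central section of $[-1,1]^N$ has volume at least $2^k$. Therefore

$$\operatorname{vol}\{u:\|Au\|_\infty<1\}\ge2^k(r^{-2}+2k)^{-k/2}.$$

Dividing by $(2r)^k$ completes the proof. □

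The lower bound in (i) is not exact in general. Let $n_G=w$. For $k=1$, (4.5) shows that the supremum is $4$, while $F_1=2$. For $k=2$ and $K=w^3/5$, the Schur–Cohn test gives the stability region

$$|x_1|-\tfrac65<x_2<\tfrac65-\tfrac5{16}x_1^2 .$$

Its area is $64/15$, while $F_2=4$.

### 4.3. Continuous-time plants

In continuous time, stability means that $\theta$ is a Hurwitz polynomial. The role of the delay is taken by a zero in the right half-plane.

**Theorem 4.** *Let $k\ge2$ and $d_G(x,s)=s^k+x_1s^{k-1}+\cdots+x_k$. Let $n_G(s)$ be a fixed real polynomial of degree less than $k$ with a real zero $\sigma>0$. Then, for every proper controller $K$ and every $D>0$,*

$$\operatorname{vol}\{x\in E(K):|d_G(x,\sigma)|\le D\}\le\frac{V_{k-1}D^k}{k\,(2\sigma)^{k(k-1)/2}}. \tag{4.8}$$

**Remarks.** Suppose $\sigma=1$ and $x$ is uniform on $[-1,1]^k$. Taking $D=k+1$ gives $1-f^*\le2^{-k^2/2+O(k\log k)}$.

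**Proof.** Expand $d_G(x,s)=\sum_{i=0}^ke_i(s-\sigma)^i$, where $e_k=1$ and $e_0=d_G(x,\sigma)$. The affine map $x\mapsto(e_{k-1},\dots,e_0)$ is triangular with unit diagonal, so it preserves volume.

Take $d_K$ monic of degree $\beta$. Then $\theta$ is monic of degree $k+\beta$. If it is Hurwitz, then $\theta(\sigma)=e_0d_K(\sigma)>0$. We may thus assume $d_K(\sigma)\ne0$, and $e_0$ is nonzero and of one sign throughout $E(K)$.

For a polynomial $p$ of formal degree $N$, put

$$\tilde p(w):=(1+w)^N\,p\!\left(\sigma\frac{1-w}{1+w}\right).$$

Use $N=k$ for the plant, $N=\beta$ for the controller and $N=k+\beta$ for $\theta$. Then $\tilde\theta=\tilde d_G\tilde d_K+\tilde n_G\tilde n_K$ and $\tilde n_G(0)=0$. If $\theta$ is Hurwitz, then $\tilde\theta$ has no zeros in $|w|\le1$.

Fix $e_0\ne0$. Divide $\tilde n_G,\tilde d_G$ by $e_0$, and divide $\tilde n_K,\tilde d_K$ by $d_K(\sigma)$. This is the setting of Theorem 2, with $\nu=1$ and parameters $e_1,\dots,e_{k-1}$. The denominator is

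$$\frac{\tilde d_G}{e_0}=\frac1{e_0}\sum_{i=0}^ke_i(-2\sigma w)^i(1+w)^{k-i}.$$

The Jacobian in (4.2) is therefore triangular, with determinant of modulus $(2\sigma)^{k(k-1)/2}/|e_0|^{k-1}$. Hence the slice of $E(K)$ at $e_0$ has volume at most $V_{k-1}|e_0|^{k-1}/(2\sigma)^{k(k-1)/2}$. Integrating over $e_0$ of the required sign gives (4.8). □

## 5. Plants with an uncertain gain

Let $G(x)=xG_0$ with $x>0$, where $G_0$ is a strictly proper real rational *matrix*, in continuous or discrete time. A pair $(G,K)$ is stable if $S$, $KS$, $SG$ and $KSG$ are all stable, where $S=(I+GK)^{-1}$. Define the optimal logarithmic gain margin

$$\Gamma:=\sup\{\ln g:\text{ some controller stabilizes }xG_0\text{ for all }x\in[1,g]\}\in(0,\infty].$$

A controller may be stabilizing on many separate ranges of gain. The next theorem shows that these ranges can be joined with no loss of logarithmic length.

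**Theorem 5.** *Every controller $K$ satisfies*

$$\int_{E(K)}\frac{dx}{x}\le\Gamma. \tag{5.1}$$

*If $\ln x$ has a unimodal density and $\Gamma<\infty$, then*

$$f^*=1-\sup_{\tau\in\mathbb R}P_X\{\tau\le\ln x\le\tau+\Gamma\}. \tag{5.2}$$

*If $\Gamma=\infty$, then $f^*=0$.*

**Remarks.** For these priors, the average-case optimum is approached by worst-case designs for a suitably chosen interval of gains.

For scalar plants, $\Gamma$ is known from Tannenbaum (1980) and Khargonekar and Tannenbaum (1985). For example, if $G_0=(s-\sigma)/[(s-p)(s+1)]$ with distinct $\sigma,p>0$, then $\Gamma=2|\ln(\sigma/p)|$. If $\ln x$ is normal with variance $v$, then (5.2) gives

$$1-f^*=\operatorname{erf}\left(\frac{|\ln(\sigma/p)|}{\sqrt{2v}}\right).$$

Up to a change of variable, the ratio $B/A$ in the proof is the function that appears in the theorem of Pommerenke (1960) on the analytic capacity of real sets.

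**Proof.** The set $E(K)\subseteq(0,\infty)$ is open. Take any finitely many disjoint intervals $[\alpha_i,\beta_i]\subset E(K)$, with $\alpha_1<\beta_1<\cdots<\alpha_q<\beta_q$, and put $g=\prod_i\beta_i/\alpha_i$. To prove (5.1), it suffices to construct a controller that stabilizes $xG_0$ for all $x\in[1,g]$.

Define the scalar polynomials

$$A(\lambda)=\prod_{i=1}^q(1+\alpha_i\lambda),\qquad B(\lambda)=\prod_{i=1}^q(1+\beta_i\lambda),\qquad N=\frac{B-A}{\lambda},\qquad D=gA-B.$$

Both $N$ and $D$ have degree less than $q$, and $D(0)=g-1>0$. The loop $L=G_0K$ is strictly proper, so

$$K':=K\,N(L)\,D(L)^{-1}$$

is a proper controller. For $x\in[1,g]$,

$$I+xG_0K'=Q_x(L)D(L)^{-1},\qquad Q_x:=D+x\lambda N=(g-x)A+(x-1)B.$$

Consider the polynomial

$$\xi^qQ_x(-1/\xi)=(g-x)\prod_m(\xi-\alpha_m)+(x-1)\prod_m(\xi-\beta_m).$$

Its value at $\alpha_i$ is zero or has sign $(-1)^{q-i+1}$, and its value at $\beta_i$ is zero or has sign $(-1)^{q-i}$. It therefore has a zero $\xi_i$ in each interval $[\alpha_i,\beta_i]$. Thus $Q_x(\lambda)=(g-1)\prod_i(1+\xi_i\lambda)$, with distinct $\xi_i\in E(K)$.

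Expanding $D/Q_x$ and $N/Q_x$ in partial fractions gives real constants $c_i,c_i'$ such that

$$(I+xG_0K')^{-1}=\sum_ic_i(I+\xi_iL)^{-1},\qquad K'(I+xG_0K')^{-1}=\sum_ic_i'\,K(I+\xi_iL)^{-1}.$$

Each pair $(\xi_iG_0,K)$ is stable. Hence both sums are stable, and they remain stable when multiplied on the right by $G_0$. So $(xG_0,K')$ is stable, which proves (5.1).

Now suppose that $\ln x$ has a unimodal density and that $\Gamma<\infty$. There are an interval $J$ of length $\Gamma$ and a level $c\ge0$ such that, almost everywhere, the density is at least $c$ on $J$ and at most $c$ off $J$. No set of length at most $\Gamma$ has greater probability than $J$. With (5.1), this shows that $f^*$ is at least the right side of (5.2).

Conversely, by the definition of $\Gamma$ and by scaling the controller, every interval of logarithmic length less than $\Gamma$ can be stabilized. This gives the reverse inequality, and also the case $\Gamma=\infty$. □

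## 6. Consequences for random search

The polynomial (2.1) is affine in the controller coefficients as well, so Theorem 1 also limits the volume of controllers that stabilize one plant. We return to scalar discrete-time systems, and let

$$K(y)=\frac{y_1+y_2w+\cdots+y_lw^{l-1}}{d_K(w)},\qquad y\in\mathbb R^l, \tag{6.1}$$

with $d_K$ fixed. For $n_G\not\equiv0$, define the Mahler measure

$$M(n_G):=\exp\left(\frac1{2\pi}\int_0^{2\pi}\ln|n_G(e^{jt})|\,dt\right).$$

By Jensen's formula, it is at least the modulus of the first nonzero Markov parameter of $G$.

**Theorem 6.** *For every nonzero strictly proper plant $G$, of any order,*

$$\operatorname{vol}\{y:(G,K(y))\text{ is stable}\}\le\frac1{\sqrt{l!}}\left(\frac{\pi\sqrt2}{M(n_G)}\right)^l. \tag{6.2}$$

**Remarks.** For $G=w$ and $d_K=1$, the left side equals $F_l$. In this case the $l$th roots of the two sides differ asymptotically by the factor $\sqrt\pi$.

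**Proof.** Factor $n_G=Bn_o$, where $B$ is a real finite Blaschke product and $n_o$ has no zeros in $|w|<1$. Then $B(0)=0$ and $|n_o(0)|=M(n_G)$. Put

$$B_i=w^{i-1}B,\qquad h_i(t)=\frac2\pi\operatorname{Im}B_i(e^{jt}),\qquad i=1,\dots,l.$$

Suppose $u,v$ are analytic near the closed disk, have real coefficients and vanish at $0$. By Parseval's identity,

$$\frac2\pi\int_0^\pi\operatorname{Im}u(e^{jt})\operatorname{Im}v(e^{jt})\,dt=\langle u,v\rangle_{H^2}. \tag{6.3}$$

We have $\partial\log\theta/\partial y_m=B_mn_o/\theta$, and multiplication by $B$ is an isometry of $H^2$. Hence

$$\frac{\partial\Lambda_i}{\partial y_m}=\langle w^{m-1}n_o/\theta,\ w^{i-1}\rangle_{H^2}.$$

This matrix is triangular with diagonal entries $n_o(0)$, so $|\det\Lambda'|=M(n_G)^l$.

By (6.3), the Gram matrix of the $h_i$ on $[0,\pi]$ is $(2/\pi)I$. The Cauchy–Schwarz inequality and Andréief's identity give

$$\int_{[0,\pi]^l}\left|\det[h_i(t_m)]\right|dt\le\pi^{l/2}\left[l!\,(2/\pi)^l\right]^{1/2}=2^{l/2}\sqrt{l!}.$$

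Theorem 1 with $\nu=1$ now yields (6.2). □

Algorithms 1 and 2 of Vidyasagar (2001) draw $n$ controllers from a measure $P_Y$ and, independently, $m$ plants from $P_X$. They return the least empirical average cost. With high confidence this is a *Type 3 near minimum* of the average cost $f(y)$, that is, a number $f_0\ge\inf_yf(y)-\varepsilon$ with $P_Y\{y:f(y)<f_0-\varepsilon\}\le\alpha$.

**Corollary 2.** *Suppose the cost takes values in $[0,1]$ and equals one on unstable pairs, and that $M(n_G)\ge M_0>0$ for every plant in the family. Let the controllers be (6.1), with $P_Y$ uniform on any cube of half-width $r$, and put*

$$\eta:=\frac1{\sqrt{l!}}\left(\frac{\pi}{\sqrt2\,rM_0}\right)^l.$$

*Then, with probability at least $1-nm\eta$, no sampled controller stabilizes any sampled plant. If $\eta\le\alpha\varepsilon$, then the worst possible value $f_0=1$ is itself a Type 3 near minimum.*

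**Proof.** By Theorem 6 and Fubini's theorem, a random pair is stable with probability at most $\eta$. The union bound gives the first assertion. Also, the expectation of $1-f(y)$ is at most $\eta$. Markov's inequality gives $P_Y\{f(y)<1-\varepsilon\}\le\eta/\varepsilon\le\alpha$. □

For illustration, take $r=M_0=1$ and $l=30$, together with the sample sizes $n=51$ and $m=500$ from Section 8 of Vidyasagar (2001). With probability above $0.96$, all $25{,}500$ closed loops are unstable. This is so even if the centre of the cube stabilizes every plant.

## 7. Conclusions

Passing from worst-case to average-case design allows the stabilized set to be nonconvex, disconnected and of arbitrarily large diameter. For scalar discrete-time plants with a fixed numerator and affine uncertainty in the denominator, its volume still obeys the bound that positive realness imposes on convex sets, and this bound is sharp over such families. For an uncertain gain with a unimodal logarithmic density, the average-case problem reduces exactly to the classical gain margin problem. The inequality behind the volume bound also shows that a probabilistic near minimum can be uninformative when many controller coefficients are drawn from a box of fixed width.

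One constant has not been determined. The extremal families (4.5) have linked coefficients. For the particular family (4.6) with $k\ge2$, we have shown only that the largest stabilizable volume lies between $F_k$ and $V_k$. It remains open whether dynamic feedback improves on $F_k$ by a factor that is exponential in $k$.
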